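# Regression with General Error Measures: Efficiency and Maximum Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract** Least squares regression is efficient for normal noise, and $\mathcal L^1$-regression is efficient for Laplace noise. In both cases, the noise maximizes entropy under a constraint on the error being minimized. This work extends that connection to arbitrary law-invariant error measures that are finite on bounded random variables. Consider a linear regression with $n$ observations and $d$ normal regressors, where $d/\sqrt n\to\infty$ and $d\le n^{1-\delta}$. Let $f$ be an absolutely continuous probability density function (PDF) that is positive exactly on an interval, has finite variance, and has a Fisher score with a finite moment of order greater than two. Then $f$ is the maximum-entropy PDF of an error measure, up to location and scale, if and only if minimizing that error measure is asymptotically efficient for some sequence of noise PDFs converging to $f$. No smoothness of the error measure is required, and the threshold $\sqrt n$ is sharp. For a fixed noise PDF, under moment conditions on the noise and on the subgradients of the error measure, the limit distribution of the estimation error is found throughout the range $d=o(n)$.

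**Keywords** regression · error measure · entropy · likelihood · asymptotic efficiency · rank score

## 1 Introduction

Regression coefficients can be fitted by maximizing a likelihood or by minimizing an error of the residuals. Since Gauss, the second method has been justified by the first: least squares is the right choice when the noise is normal. Rockafellar et al. [16] greatly enlarged the second method by allowing general error measures, which are nonnegative positively homogeneous convex functionals of a random variable (r.v.). This raises a basic question: *for which noise, if any, is a given error measure the right choice?*

Grechuk and Zabarankin [12] studied this question through entropy. They call an error measure and a PDF "inter-regenerative" if the log-likelihood of the PDF yields the error measure, and entropy maximization under a constraint on the error measure returns the PDF. They find that only asymmetric $\mathcal L^p$-norms form such pairs. Other error measures, such as trimmed norms or maxima of several norms, also have maximum-entropy PDFs, but these are left without a role in regression.

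In statistical terms, however, two objective functions need not coincide. It is enough that the fitted coefficients agree to first order. This leads to the following possible relationship:

$$
\boxed{\begin{array}{c}\text{regression with the error measure }\mathcal E\\ \text{is efficient for noise close to }f\end{array}}
\iff
\boxed{\begin{array}{c}f\text{ maximizes entropy subject}\\ \text{to a constraint on }\mathcal E\end{array}}
\tag{1}
$$

One case of (1) follows from known results. A fixed linear combination of ordered residuals gives the rank regression of Jurečková [14] and Jaeckel [13]; see [20] for recent developments. With a fixed number of regressors, it is efficient when the weights match the Fisher score of the noise. The same matching solves the entropy problem of Grechuk et al. [11]. A general error measure, after minimization over the intercept, is a supremum of such combinations. The data then decide which combination is used, and the maximum-entropy PDF may lie exactly at a kink of the supremum.

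Other related work starts from the noise and looks for a good loss [1,4,7]. For a number of regressors proportional to $n$, exact error formulas are given in [6,18]. Quantile regression processes with many regressors are treated in [2].

This work establishes (1) and determines how many regressors it needs. Precise assumptions are given in Sections 2–4.

- Suppose that the regressors are sub-Gaussian, $d/\sqrt n\to\infty$, $d\le n^{1-\delta}$, and the Fisher score of $f$ has a moment of order greater than two. Then one sequence of noise PDFs converging to $f$ makes *all* error measures with maximum-entropy PDF $f$ efficient. All of them agree to first order with likelihood maximization (Theorem 1).
- For normal regressors with $\ln^3n\ll d\ll n$, efficiency forces the limit PDF to maximize entropy (Theorem 2).
- If $d=O(\sqrt n)$, there is an error measure with a normal maximum-entropy PDF that is efficient along no convergent sequence of noise PDFs (Proposition 2).
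- Under moment conditions, Theorem 3 gives the limit distribution for a fixed noise PDF. When $d=O(\sqrt n)$, efficiency then holds exactly when the noise maximizes entropy and does not lie at a kink.

Section 2 discusses error measures and entropy maximization. Section 3 establishes (1). Section 4 treats a fixed noise PDF, and Section 5 concludes. Appendix A contains the proofs.

## 2 Error measures, scores, and entropy maximization

Let $\Theta$ be an atomless probability space. An *error measure* is a positively homogeneous, subadditive, lower semicontinuous functional $\mathcal E:\mathcal L^1(\Theta)\to[0,\infty]$ that vanishes only at $0$. Throughout, error measures are law invariant and finite on bounded r.v.'s. The choice of $\mathcal L^1$ is no restriction [8]. Minimization over an intercept gives the *deviation measure* [16]
$$\mathcal D(Y)=\min_{c\in\mathbb R}\mathcal E(Y-c).$$

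A vector in $\mathbb R^n$ is identified with the r.v. that takes each of its coordinates with probability $1/n$. The quantile function of $Y$ is $q_Y$. The inner product and norm of $\mathcal L^2(0,1)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm.

A *rank score* is a nondecreasing left-continuous function $J$ on $(0,1)$ with zero integral. Put
$$h_u(t)=u-1_{\{t\le u\}},\qquad D_u(Y)=\langle h_u,q_Y\rangle\ge0,\qquad W_J(u)=-\int_0^uJ(t)\,dt .$$
Then $J=\int h_u\,dJ(u)$, and we define
$$D_J(Y)=\int_0^1D_u(Y)\,dJ(u)=\int_0^1W_J\,dq_Y. \tag{2}$$
This equals $\langle J,q_Y\rangle$ if both functions are square integrable or one is bounded. Convex duality and the Hardy–Littlewood inequality give the standard representation (see, e.g., [11])
$$\mathcal D(Y)=\sup_{J\in\mathcal J}D_J(Y),\qquad \mathcal J=\{J:\ D_J\le\mathcal D\},\tag{3}$$
in which bounded $J$ suffice. In particular,
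$$D_u(Y)\le D_u(Z)\ \text{ for all }u\quad\Longrightarrow\quad\mathcal D(Y)\le\mathcal D(Z).\tag{4}$$

A PDF $f$ is *admissible* if it is absolutely continuous on $\mathbb R$, the set $\{f>0\}$ is an interval, and its variance and Fisher information are finite. For such $f$, let $Z$ be an r.v. with PDF $f$, and write
$$q=q_Z,\qquad H=f\circ q,\qquad s=-H'=-(f'/f)\circ q,\qquad I=\|s\|^2 .$$
Thus $s$ is the *Fisher score* and $I$ is the Fisher information. Note that $H(0)=H(1)=0$ and $\langle s,q\rangle=\int H\,dq=1$.

Let $S$ denote differential entropy, and consider the problem
$$\max_Y S(Y)\quad\text{subject to}\quad\mathcal E(Y)=1.\tag{5}$$
The PDF of a solution, shifted and multiplied by any positive scale, is called a *maximum-entropy PDF of $\mathcal E$*. The next statement is essentially contained in [11]. A short proof is included for completeness.

**Proposition 1** *Problem (5) has a solution. Its PDF is log-concave and unique up to a shift. An admissible $f$ is a maximum-entropy PDF of $\mathcal E$ if and only if $\mathcal D(Z)<\infty$ and*
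$$\mathcal D(Y)\ge\mathcal D(Z)\,\langle s,q_Y\rangle\quad\text{for all bounded }Y.\tag{6}$$

*Proof* See Appendix A.1.

## 3 Efficiency and maximum entropy

Consider the model
$$y_i=\alpha+x_i\cdot\beta+z_i,\qquad i=1,\dots,n,\qquad\beta\in\mathbb R^d,$$
where $d=d(n)$ and
$$\tau=\sqrt{d/n}\to0 .$$

The regressors $x_i$ are independent and identically distributed (i.i.d.) with zero mean and identity covariance. Other means and covariances reduce to this case by a change of variables. They are sub-Gaussian: $\mathbb P[|x_i\cdot\omega|>t]\le2e^{-c_0t^2}$ for all unit vectors $\omega$, with $c_0>0$ independent of $n$.

The $z_i$ are i.i.d., are independent of the regressors, and have an admissible PDF $f_n$, with associated $q_n,H_n,s_n,I_n$. For admissible $f$, the notation $f_n\to f$ means that
$$\|q_n-q\|+\|s_n-s\|\to0 .$$

The *$\mathcal E$-regression* minimizes $\mathcal E$ of the residuals over the intercept and the slope. Let $\hat\beta$ be any measurable choice of the optimal slope. An estimator is *efficient along $f_n$* if
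$$\hat\beta-\beta=-\frac1{nI_n}\sum_{i=1}^n\frac{f_n'(z_i)}{f_n(z_i)}\,x_i+o_P(\tau),\tag{7}$$
with the remainder measured in the Euclidean norm. For fixed $d$ and $f$, this is the classical expansion that characterizes best regular estimators [21, Chapter 8]. For $d\to\infty$ and $f_n\to f$, it gives $|\hat\beta-\beta|^2=(1+o_P(1))\,d/(nI_n)$. By the van Trees inequality [9], $d/(nI_n)$ is a lower bound for the minimax mean squared error even if $f_n$ is known.

**Theorem 1** *Let $f$ be admissible and log-concave, with $s\in\mathcal L^\nu(0,1)$ for some $\nu>2$. Suppose that $d/\sqrt n\to\infty$ and $d\le n^{1-\delta}$ for some $\delta>0$. Then there is one sequence $f_n\to f$ along which all of the following are efficient:*

*(a) the $\mathcal E$-regression, for every error measure $\mathcal E$ with maximum-entropy PDF $f$;*

*(b) maximization of the likelihood $\prod_if(y_i-\alpha-x_i\cdot\beta)$ over $\alpha$ and $\beta$.*

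*In particular, any two of these estimators differ by $o_P(\tau)$.*

*Proof* See Appendix A.3.

**Theorem 2** *Let $\mathcal E$ be any error measure, let the regressors be normal, and let $d/\ln^3n\to\infty$ and $f_n\to f$. Suppose that the $\mathcal E$-regression is efficient along $f_n$, or merely that $(n/d)|\hat\beta-\beta|^2\le1/I+o_P(1)$. Then $f$ is a maximum-entropy PDF of $\mathcal E$.*

*Proof* See Appendix A.4.

Together, the two theorems give (1).

**Corollary 1** *Let the regressors be normal, with $d/\sqrt n\to\infty$ and $d\le n^{1-\delta}$. Let $\mathcal E$ be any error measure, and let $f$ be admissible with $s\in\mathcal L^\nu$ for some $\nu>2$. Then the $\mathcal E$-regression is efficient along some sequence $f_n\to f$ if and only if $f$ is a maximum-entropy PDF of $\mathcal E$.*

Informally, the mechanism is as follows. With many regressors, the residuals are not distributed like the noise, as is well known from [6]. An efficient fit changes the quantile function by about $-\tau^2s/(2I)$. The sequence $f_n$ compensates for this change, so that the *fitted residuals* have nearly the maximum-entropy distribution. The compensation works if sampling fluctuations, of order $n^{-1/2}$, are negligible compared with $\tau^2=d/n$. The next result shows that this condition cannot be dropped.

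Let $\Phi$ be the standard normal distribution function. Choose a smooth $\psi\ne0$ with compact support in $(0,1)$ such that $|\psi'|\le1$ and $\langle\psi,1\rangle=\langle\psi,\Phi^{-1}\rangle=0$. Then $J_\pm=\Phi^{-1}\pm\psi$ are rank scores, and
$$\mathcal E(Y)=\max\{D_{J_+}(Y),D_{J_-}(Y)\}+|\mathbb E[Y]|\tag{8}$$
is an error measure. By Proposition 1, its maximum-entropy PDF is normal.

**Proposition 2** *If $\liminf d/\sqrt n<\infty$, then the regression with (8) is efficient along no sequence $f_n\to f$, whatever the admissible $f$.*

*Proof* See Appendix A.6.

## 4 Limit distribution for a fixed noise

Now let $f_n=f$ be admissible. Call $\mathcal E$ *regular at $f$* if there are $\nu,r>2$ with $1/\nu+1/r<1/2$, and a constant $M$, such that:

- $q\in\mathcal L^r$;
- whenever $\|q_Y-q\|_r$ is small enough, the supremum in (3) is attained, and all maximizers satisfy $\|J\|_\nu\le M$.

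This is a moment condition, and it allows kinks. If $\mathcal E$ is finite on $\mathcal L^p$ for some $p<2$, then $\mathcal J$ is bounded in $\mathcal L^{p/(p-1)}$, so regularity holds whenever $f$ has a moment of order $r>2p/(2-p)$.

Asymmetric and trimmed $\mathcal L^p$-norms, $p<\infty$, and their finite sums and maxima are regular whenever $f$ has all moments. Indeed, the subgradients of these norms at $Y$ are bounded pointwise by $C(|Y|/\|Y\|_1)^{p-1}$, and the maximizers in (3) are quantile functions of subgradients of $\mathcal E$ at the optimally shifted r.v.

Let $\mathcal J_f$ be the set of maximizers in (3) for $Y=Z$. A *kink* at $f$ means that $\mathcal J_f$ has more than one element. With a Brownian bridge $B$, put $\mathcal G(J)=\int_0^1JB\,dq$, and define
$$J_\gamma=\arg\max_{J\in\mathcal J_f}\Big\{\mathcal G(J)-\frac{\gamma\|J\|^2}{2\langle J,s\rangle}\Big\}\quad(0\le\gamma<\infty),\qquad J_\infty=\arg\min_{J\in\mathcal J_f}\frac{\|J\|^2}{\langle J,s\rangle}.\tag{9}$$
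Similar maxima of Gaussian processes describe the optimal values of minimax stochastic programs [17].

**Theorem 3** *Let $\mathcal E$ be regular at $f$, and let $d=o(n)$ and $d/\sqrt n\to\gamma\in[0,\infty]$. Then $J_\gamma$ is almost surely unique. Put $V=\|J_\gamma\|^2/\langle J_\gamma,s\rangle^2\ge1/I$.*

*(a) If $d$ is fixed, then $\sqrt n(\hat\beta-\beta)$ converges in distribution to $\sqrt V\,N$, where $N$ is a standard normal vector independent of $V$.*

*(b) If $d\to\infty$, then $(n/d)|\hat\beta-\beta|^2$ converges in distribution to $V$.*

*(c) Efficiency implies that $f$ is a maximum-entropy PDF of $\mathcal E$. Conversely, let $f$ be such a PDF. If there is no kink at $f$, the regression is efficient. If there is a kink and $\gamma<\infty$, it is not. If $f$ is normal and $\gamma=\infty$, it is efficient in either case.*

*Proof* See Appendix A.5.

**Example 1 (trimmed $\mathcal L^1$-norm)** The average of the right $(1-a)$-tail of $|Y|$, $a\in(0,1)$, is not a log-likelihood, and its maximum-entropy PDF is $\frac12\exp(-[|t|-a]_+/(1-a))$; see [12, Examples 4 and 8]. There is no kink at this PDF. Hence the regression is efficient for this noise whenever $d=o(n)$.

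**Example 2 (maximum of two norms)** Let $f(t)\propto\exp(-a|t|-bt^2)$ with $a,b>0$, and let $\mathcal E(Y)=\max\{\|Y\|_2,\lambda\|Y\|_1\}$ with $\lambda=\|Z\|_2/\|Z\|_1$. Then $\mathcal J_f$ is the segment joining $q/\|q\|$ and $\lambda\,\mathrm{sign}(q)$. It contains $\|q\|s$, so $f$ is the maximum-entropy PDF.

For $\gamma=0$, $V$ equals either the least squares variance $\|q\|^2$ or the $\mathcal L^1$-regression variance $1/(2f(0))^2$, each with probability $1/2$. For $\gamma=\infty$, the regression is still inefficient: since $I\|q\|^2>1$, the ratio in (9) decreases as $J$ leaves $\|q\|s$ toward $q/\|q\|$. Thus, in Theorem 1, the noise must be allowed to depend on $n$.

**Example 3 (normal noise)** For (8) and standard normal noise, (9) gives
$$V=1+\min\Big\{\|\psi\|^2,\ \frac{\mathcal G(\psi)^2}{\gamma^2\|\psi\|^2}\Big\}.$$
The error measure and the noise are both fixed here, and the regression becomes efficient exactly when the number of regressors outgrows $\sqrt n$.

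## 5 Conclusions

Few error measures are log-likelihoods, but the connection between error minimization and entropy maximization is general. Under the assumptions of Corollary 1, the maximum-entropy PDF is the unique noise shape near which a given error measure can be efficient. Along the sequence in Theorem 1, error minimization and likelihood maximization give the same coefficients to first order. With only $O(\sqrt n)$ regressors, a kink can destroy efficiency, and Theorem 3 quantifies the loss for regular error measures.

The results do not cover $d$ proportional to $n$, or maximum-entropy PDFs with infinite Fisher information, such as the uniform PDF associated with the $\mathcal L^\infty$-norm.

## A Proofs

The letters $C$ and $c$ denote positive constants that do not depend on $n$ and may change from line to line. Write $\bar u=u(1-u)$.

### A.1 Proof of Proposition 1

Entropy is shift invariant and increases under dilation. Hence, up to a shift, (5) is equivalent to maximizing $S$ on $\{\mathcal D\le1\}$.

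Let $\mathcal W$ be the set of concave $W\ge0$ on $(0,1)$ such that $\int W\,dq_Y\le\mathcal D(Y)$ for all $Y$. It is convex and contains a nonzero function. It is uniformly bounded (test with a two-valued $Y$) and closed under pointwise limits (Fatou's lemma). Hence some $W^*$ maximizes $\int\ln W\,du$ on $\mathcal W$. Differentiation along segments gives $\int W/W^*\,du\le1$ for all $W\in\mathcal W$.

Define $Z^*$ by $q_{Z^*}'=1/W^*$. Then $\mathcal D(Z^*)=1$ by (2) and (3), and the PDF of $Z^*$ is log-concave because $W^*$ is concave. If $Y$ has a PDF and $\mathcal D(Y)\le1$, then $S(Y)=\int\ln q_Y'\,du$, and Jensen's inequality gives
$$S(Y)-S(Z^*)=\int\ln(W^*q_Y')\,du\le\ln\int W^*dq_Y\le0 .$$
Equality forces $dq_Y=du/W^*$, which proves uniqueness.

Now scale an admissible $f$ so that $\mathcal D(Z)=1$. If $f$ is a maximum-entropy PDF, then $H=W^*$, and (6) follows. Conversely, (6), truncation, and (4) give $\int H\,dq_Y\le\mathcal D(Y)$ for all $Y$. The last display, with $H$ in place of $W^*$, then shows that $Z$ maximizes entropy. ∎

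### A.2 Three lemmas

Write $z_i=q_n(U_i)$, where the $U_i$ are uniform on $(0,1)$. Let $X$ be the matrix with rows $x_i$. Then $\hat b=\hat\beta-\beta$ minimizes $\mathcal D(z-Xb)$. For $\varphi\in\mathcal L^2(0,1)$ with zero integral, put
$$\xi(\varphi)=\frac1n\sum_i\varphi(U_i)x_i,\qquad\text{so that}\qquad\mathbb E|\xi(\varphi)|^2=\tau^2\|\varphi\|^2 .$$
If $f_n\to f$, efficiency means that $\hat b=\xi(s)/I+o_P(\tau)$.

Fix $\theta\in(0,1/2)$, and let $\mathcal S$ be the set of rank scores with $|J(u)|\le\bar u^{-\theta}$. It is convex and compact in $\mathcal L^2$. It contains every $h_u/\bar u^\theta$, and every rank score with $\|J\|_{1/\theta}\le1$.

Fix $\theta'\in(\max\{\theta,1/4\},1/2)$, and put $w(u)=\bar u^{\theta'}$ and $\xi_u=\xi(h_u)$. Then
$$\xi(J)=\int\xi_u\,dJ(u),\qquad\sup_{J\in\mathcal S}\int w\,dJ<\infty.\tag{10}$$
Let $\Pi_m$ denote averaging over the $m$ equal subintervals of $(0,1)$.

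**Lemma 1** *There are $\varepsilon_m\to0$ such that $\mathbb E\sup_{\mathcal S}|\xi(J-\Pi_mJ)|\le\varepsilon_m\tau$ for all $m\le n$. Moreover:*

*(a) $\sup_{\mathcal S}|\xi(J)|=O_P(\tau)$.*

*(b) If $d\to\infty$, then $\xi(J)\cdot\xi(J')=\tau^2(\langle J,J'\rangle+o_P(1))$ uniformly in $J,J'\in\mathcal S$.*

*(c) If $d$ is fixed, then $\sqrt n\,\xi$ converges weakly, in the uniform norm on $\mathcal S$, to a vector of $d$ independent continuous centered Gaussian processes with covariance $\langle J,J'\rangle$.*

*(d) For bounded $\varphi$ with zero integral, $\|x_1\cdot\xi(\varphi)\|_r=O(\tau)$ for every $r<\infty$.*

*In (a)–(c), finitely many $\mathcal L^2$ functions with zero integral may be added to $\mathcal S$.*

*Proof* Given the $U_i$, the sums $\sum_{a<U_i\le u}x_i$ are partial sums of i.i.d. centered vectors. A sum of $k$ such vectors has second moment $kd$ and fourth moment at most $Ck^2d^2$. By Doob's inequality, $\sup_{a\le u\le a+h}|\xi_u-\xi_a|$ therefore has second moment at most $C\tau^2h$ and fourth moment at most $C\tau^4(h^2+h/n)$.

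The first bound, summed over dyadic intervals, gives
$$\mathbb E\sup_{\min(u,1-u)\le\eta}|\xi_u|/w(u)\le C\tau\eta^{1/2-\theta'}.\tag{11}$$
By the second bound, the largest oscillation of $\xi_u$ over the $m$ subintervals has mean at most $C\tau m^{-1/4}$. Now $\xi(\Pi_mh_u)$ is the linear interpolation of $\xi_u$, and $w$ is concave. The first assertion follows from (10), using (11) near the endpoints and the oscillation bound elsewhere.

It thus suffices to check (a)–(c) on a finite-dimensional space of bounded functions. There (a) is clear, and (c) is the central limit theorem. For (b), expand $|\xi(\varphi)|^2/\tau^2$ as a double sum. The diagonal has mean $\|\varphi\|^2$ and variance $O(1/n)$. The remainder has mean zero and variance $O(1/d)$.

For (d), the term with $i=1$ is at most $C|x_1|^2/n$, whose $\mathcal L^r$-norm is $O(\tau^2)$. The rest of $\xi(\varphi)$ is independent of $x_1$, and its length has $\mathcal L^r$-norm $O(\tau)$. ∎

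By Lemma 1, $\xi(J)$ can be replaced with $\xi(\Pi_nJ)$, which is continuous in $J$. This is done tacitly whenever continuity is needed.

**Lemma 2** *Let $f_n\to f$ and $\sup_n\|q_n\|_r<\infty$, where $\theta+1/r<1/2$. Then $\mathcal G_n(J)=\sqrt n\,\langle J,q_z-q_n\rangle$ converges weakly to $\mathcal G$ in $C(\mathcal S)$. For fixed $d$, the convergence is joint with that in Lemma 1(c), and the limits are independent. For $\psi$ from (8), $\mathcal G_n(\psi)$ converges in distribution to $\mathcal G(\psi)$ without the moment condition.*

*Proof* Let $\Gamma_n$ be the empirical distribution function of the $U_i$. By (2),
$$\mathcal G_n(J)=\sqrt n\int[W_J(\Gamma_n(u))-W_J(u)]\,dq_n(u).$$
On $\mathcal S$, we have $|W_J(t)-W_J(u)|\le C|t-u|\bar u^{-\theta}$. Also, $|q_n(u)|\le C\bar u^{-1/r}$. Hence the part of the integral outside $[\eta,1-\eta]$ has expected supremum $O(\eta^{1/2-\theta-1/r})$. For $\psi$ and small $\eta$, this part vanishes with probability tending to one.

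On $[\eta,1-\eta]$, we have $dq_n=du/H_n$, and $H_n\to H>0$ uniformly. Put $\delta_n=\sup|\Gamma_n(u)-u|$. Replacing the bracket with $-J(u)(\Gamma_n(u)-u)$ changes it by at most $\delta_n[J(u+\delta_n)-J(u-\delta_n)]$. This changes $\mathcal G_n(J)$ by $O(\sqrt n\,\delta_n^2)=o_P(1)$, uniformly in $J$. Donsker's theorem completes the proof of convergence. The linearized sums are uncorrelated with $\xi$ because $\mathbb E[x_i]=0$, which gives independence. ∎

If $\varphi$ is a nonzero difference of elements of $\mathcal S$, then $\operatorname{Var}\mathcal G(\varphi)=\operatorname{Var}\int_{1/2}^{U_1}\varphi\,dq>0$.

The next lemma is a version of Jurečková's asymptotic linearity [14] that is uniform in the score and holds for all $d=o(n)$.

**Lemma 3** *Let $f_n\to f$. For every constant $K$, uniformly in $J\in\mathcal S$ and $|b|\le K\tau$,*
$$D_J(z-Xb)=D_J(z)-b\cdot\xi(J)+\tfrac12\langle J,s\rangle|b|^2+o_P(\tau^2).$$

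*Proof* Put $\ell=\ln(1/\tau)$. Let $P$ be the law of $(x_1,z_1)$, and let $P_n$ be its empirical version.

*Step 1: uniform bounds.* With probability tending to one,
$$\big|\sqrt{P_n(A)}-\sqrt{P(A)}\big|\le C\tau\sqrt\ell\tag{12}$$
for all intersections $A$ of at most three half-spaces in $\mathbb R^{d+1}$. Indeed, by the relative Vapnik–Chervonenkis inequalities [3, Theorem 5.1], the supremum of the left side exceeds $t$ with probability at most $8\mathsf S(2n)e^{-nt^2/4}$. Here the shatter coefficient satisfies $\mathsf S(2n)\le e^{Cd\ell}$.

Also, with probability tending to one, every set $T$ of $k$ indices, $1\le k\le n$, satisfies
$$\Big|\sum_{i\in T}x_i\Big|\le C\big(\sqrt{kd}+k\sqrt{\ln(en/k)}\big).\tag{13}$$
This follows from a union bound over $T$ and over a $1/2$-net of the unit sphere.

Let $\lambda=C_1\sqrt\ell$ with $C_1$ large. By (13), for every unit $\omega$, fewer than $d$ indices have $x_i\cdot\omega>\lambda$. Hence $P_n[x\cdot\omega-\lambda]_+\le C\tau^2\sqrt\ell$. The same bound holds for $P$. Now write
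$$x\cdot\omega=\int_0^\infty\big(1_{\{x\cdot\omega>t\}}-1_{\{x\cdot\omega<-t\}}\big)\,dt,$$
and apply (12) for $t\le\lambda$. For every intersection $A$ of two half-spaces, this gives
$$|(P_n-P)(x1_A)|\le C\tau\ell^{3/2}\big(\sqrt{P(A)}+\tau\big).\tag{14}$$

*Step 2: reduction.* Suppose that $z-Xb$ has no ties. Let $nT_u(b)$ be the sum of the $x_i$ belonging to the $nu$ smallest residuals, interpolated linearly in $u$. Put $A_0=\{z\le q_n(u)\}$. Then
$$R_u(b):=\nabla_bD_u(z-Xb)+\xi_u-H_n(u)b=T_u(b)-P_n(x1_{A_0})-H_n(u)b .$$
It suffices to prove that $\sup_{u,b}|R_u(b)|/w(u)=o_P(\tau)$. To see this, integrate along the segment from $0$ to $b$, which has only finitely many points with ties. Then integrate against $dJ$, using (10) and $\int H_n\,dJ=\langle J,s_n\rangle=\langle J,s\rangle+o(1)$. By reflection, assume that $u\le1/2$.

*Step 3: $u<\tau^2$.* By (13), $|T_u(b)|\le C\tau\sqrt{u\ln(e/u)}$. By the Cauchy–Schwarz inequality,
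$$|H_n(u)-H_n(u')|\le C|u-u'|^{1/2},\tag{15}$$
so $|H_n(u)b|\le C\tau\sqrt u$. Finally, $P_n(x1_{A_0})=uP_nx-\xi_u$ is controlled by (11) and $|P_nx|=O_P(\tau)$. All three terms are uniformly $o_P(\tau)w(u)$.

*Step 4: $u\ge\tau^2$.* Let $t$ be the $\lceil nu\rceil$-th smallest residual, and put $A=\{z-x\cdot b\le t\}$. Then $|P_n(A)-u|\le1/n$. By (13), $|T_u(b)-P_n(x1_A)|\le C\tau^2\sqrt\ell$.

Let $F$ be the distribution function of $f_n$. By (15), $f_n=H_n\circ F\le C\sqrt F$, so $\sqrt F$ is Lipschitz. In the following expectations, $b$ and $t$ are held fixed. Since $P(A)=\mathbb E F(t+x\cdot b)$, (12) gives
$$\big|\sqrt{F(t+\mu\,x\cdot b)}-\sqrt u\big|\le C(\tau\sqrt\ell+|x\cdot b|),\qquad0\le\mu\le1 .$$
Consequently, $\mathbb E|F(t+\mu\,x\cdot b)-u|\le C\tau\ell\sqrt u$. For $\mu=1$, the left side is $P(A\triangle A_0)$. By (14),
$$|(P_n-P)(x1_A-x1_{A_0})|\le C\tau^{3/2}\ell^2u^{1/4}.$$
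Moreover, $P(x1_{A_0})=0$, and for every unit $\omega$,
$$\omega\cdot\big(P(x1_A)-H_n(u)b\big)=\int_0^1\mathbb E\big[(x\cdot\omega)(x\cdot b)\big(H_n(F(t+\mu\,x\cdot b))-H_n(u)\big)\big]\,d\mu .$$
By (15) and the Cauchy–Schwarz inequality, this is at most $C\tau(\tau\ell\sqrt u)^{1/2}$. Altogether,
$$|R_u(b)|\le C\tau^{3/2}\ell^2u^{1/4}\le C\tau^{2-2\theta'}\ell^2u^{\theta'}=o(\tau)w(u).\qquad∎$$

### A.3 Proof of Theorem 1

The proof applies simultaneously to all lower semicontinuous convex functions $\mathcal C:\mathbb R^n\to(-\infty,\infty]$ with the following two properties:
$$\mathcal C(v)\ge D_s(v)\ \text{ for all }v;\qquad\mathcal C(v)\le1\ \text{ if }D_u(v)\le D_u(Z)\text{ for all }u.\tag{16}$$
The comparison in the second property also underlies [12, Appendix A.2].

For (a), take $\mathcal C=\mathcal D/\mathcal D(Z)$ and use (6) and (4). For (b), take
$$\mathcal C(v)=1-S(Z)-\max_{t}\frac1n\sum_i\ln f(v_i-t).$$
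The first property is then the tangent inequality for the convex function $-\ln f$. The second holds because its hypothesis says that $v-\mathbb E[v]+\mathbb E[Z]$ is dominated by $Z$ in the convex order.

*Step 1: the noise.* Choose $a<1$ so close to $1$ that $a\nu>2$ and $\theta:=1-a+1/\nu<1/2$. Use this $\theta$ in the lemmas. Then $s$ is a multiple of an element of $\mathcal S$. Concavity of $H$ and Hölder's inequality give
$$c\,\bar u\le H(u)\le C\,\bar u^{1-1/\nu}.\tag{17}$$

Fix $\varepsilon\in(0,1/4)$. Define $\kappa$ by $(\varepsilon/2)\ln(1/(2\kappa))=\ln(1/\varepsilon)$, and put
$$u_0=\tau^{2/a},\qquad\rho(u)=\varepsilon\tau^2(\bar u+u_0)^{-a}\le\varepsilon .$$
Let $\chi$ be the function with zero integral and $d\chi=\rho\,dq$. Let $\varphi$ be smooth on $[0,1]$, with zero integral and $\|\varphi-s\|\le\varepsilon$. A further smallness requirement, depending only on $\varepsilon$ and $f$, is imposed in Step 2. Define $f_n$ by
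$$q_n=q+\frac{\tau^2}{2I}\varphi-\chi .$$

Then $H_n=H/m_n$, where $m_n=1-\rho+\tau^2H\varphi'/(2I)$ lies in $[1/2,2]$ for large $n$. Hence $s_n=s/m_n+Hm_n'/m_n^2$. We have $\rho\to0$ pointwise, $|\rho'|\le\rho/\bar u$, and $H/\bar u\in\mathcal L^2$. Thus $f_n$ is admissible, and $f_n\to f$ by dominated convergence. By (17), the $q_n$ are bounded in every $\mathcal L^r$.

Put $b^*=\xi(\varphi)/I$ and $v=z-Xb^*$. Steps 2 and 3 show that $\mathcal C(v)\le1$ with probability at least $1-2\varepsilon-o(1)$.

*Step 2: central quantiles.* Since $n^{-1/2}=o(\tau^2)$, Lemmas 1–3 give, uniformly on $\mathcal S$,
$$D_J(v)=\langle J,q-\chi\rangle+\frac{\tau^2}{2I}\Big\langle J,\frac{\|\varphi\|^2}{I}s-\varphi\Big\rangle+o_P(\tau^2).\tag{18}$$
The middle term is at most $C\tau^2\|\varphi-s\|$. For $\kappa u_0\le u\le1/2$, (17) implies that
$$\langle h_u,\chi\rangle=\int_0^1(\min\{u,t\}-ut)\rho(t)\,dq(t)\ge\frac u4\int_{u/2}^u\frac{\rho(t)}{H(t)}\,dt\ge c(\varepsilon)\,\tau^2u^\theta,$$
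where $c(\varepsilon)>0$ does not depend on $\varphi$. The right half is symmetric.

Choose $\|\varphi-s\|$ small compared with $c(\varepsilon)$, and apply (18) to $J=h_u/\bar u^\theta$. With probability tending to one, $D_u(v)\le D_u(Z)$ for all $u\in[\kappa u_0,1-\kappa u_0]$.

*Step 3: extreme quantiles.* By Daniels' theorem [5], the event $\{\Gamma_n(t)\le t/\varepsilon\text{ for all }t\}$ has probability $1-\varepsilon$. On this event, $q_z(u)\ge q_n(\varepsilon u)$ for all $u$.

The function $\Delta(t)=t/H(t)$ is nondecreasing, $\Delta(t)\ge ct^{1/\nu}$, and $dq=\Delta(t)\,dt/t$. Hence
$$q(u)-q(\varepsilon u)\le\Delta(u)\ln(1/\varepsilon).$$
On $(0,u_0]$, we have $\rho\ge\varepsilon/2$. Also, $|\chi(1/2)|\le C\int\rho\,du=O(\tau^2)$ by (17). Thus, for $u\le\kappa u_0$,
$$-\chi(\varepsilon u)\ge\frac\varepsilon2\int_u^{u_0}dq-O(\tau^2)\ge\frac\varepsilon2\Delta(u)\ln\frac1{2\kappa}+c\,\varepsilon u_0^{1/\nu}-O(\tau^2).$$
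By the choice of $\kappa$,
$$q_z(u)-q(u)\ge c\,\varepsilon\tau^{2/(a\nu)}-O(\tau^2),\qquad u\le\kappa u_0 .$$

By Lemma 1(d), $\max_i|x_i\cdot b^*|=O_P(\tau n^{1/r})$ for every $r$. This is $o_P(\tau^{2/(a\nu)})$ for large $r$, because $a\nu>2$ and $\tau\le n^{-\delta/2}$. The mean of the $z_i$ differs from $\mathbb E[Z]$ by $O_P(n^{-1/2})$. Therefore, outside a further event of vanishing probability,
$$q_v(u)-\frac1n\sum_iv_i\ge q(u)-\mathbb E[Z],\qquad u\le\kappa u_0 .$$
Integration gives $D_u(v)\le D_u(Z)$ for these $u$. The right tail is treated in the same way. By (16), $\mathcal C(v)\le1$.

*Step 4: localization.* Put $b^\circ=\xi(s)/I$. We have $\langle s,\chi\rangle=\int\rho\,du\le C\varepsilon\tau^2$. By Lemma 2, $D_s(z)\ge1+\tau^2/2-C\varepsilon\tau^2+o_P(\tau^2)$. Completing the square in Lemma 3 gives, uniformly in $|b|\le K\tau$,
$$\mathcal C(z-Xb)\ge D_s(z-Xb)\ge1-C\varepsilon\tau^2+\tfrac I2|b-b^\circ|^2+o_P(\tau^2).$$
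For a constant $C'$ independent of $\varepsilon$, with probability tending to one, this exceeds $1$ on the sphere $|b-b^\circ|=C'\sqrt\varepsilon\,\tau$, and $b^*$ lies inside that sphere. By convexity, with probability at least $1-2\varepsilon-o(1)$, every $\mathcal C$ satisfying (16) has minimizers in $b$, and all of them lie inside the sphere.

This event does not depend on $\mathcal C$. Letting $\varepsilon=\varepsilon(n)$ tend to zero slowly enough gives the required sequence. ∎

### A.4 Proof of Theorem 2

We use Gordon's inequality [10] in the form of [19, Theorem 3]. Let $\Gamma$ be a standard normal matrix, and let $G_1,G_2$ be independent standard normal vectors. For compact sets $A,B$ and continuous $\phi$,
$$\mathbb P\Big[\min_{a\in A}\max_{b\in B}\big(a\cdot\Gamma b+\phi(a,b)\big)\le0\Big]\le2\,\mathbb P\Big[\min_{a\in A}\max_{b\in B}\big(|b|\,G_1\cdot a+|a|\,G_2\cdot b+\phi(a,b)\big)\le0\Big].\tag{19}$$

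Fix $\varepsilon\in(0,1)$, and put $t_0=(1+\varepsilon/2)\tau/\sqrt I$ and $t_1=(1+\varepsilon)\tau/\sqrt I$. By assumption, $|\hat b|\le t_0$ with probability tending to one.

Given $z$, let $\lambda>0$ be a conditional median of $\Lambda=\min_b\mathcal D(z-Xb)$. Put $K=\{v\in\mathbb R^n:\mathcal D(v)\le\lambda\}$. This set is convex, invariant under permutations and addition of constants, and compact modulo constants. Let $\sigma_K$ be its support function. Let $G\in\mathbb R^n$ and $G'\in\mathbb R^d$ be new independent standard normal vectors.

*Step 1: two distance estimates.* We have
$$\operatorname{dist}(v,K)=\max\Big\{g\cdot v-\sigma_K(g):\ |g|\le1,\ \textstyle\sum_ig_i=0\Big\}.$$
For $z$ outside a set of vanishing probability, the event $\{\Lambda\le\lambda,\ |\hat b|\le t_0\}$ has conditional probability at least $1/4$. On this event, $\min_{|b|\le t_0}\operatorname{dist}(z-Xb,K)=0$. By (19), with conditional probability at least $1/8$,
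$$\operatorname{dist}(z+tG,K)\le t|G'|\quad\text{for some }t\in[0,t_0].\tag{20}$$

Next, let $N$ be the compact set of unit vectors $g$ with $g\cdot z\ge\sigma_K(g)$. If $\Lambda\ge\lambda$, the affine space $\{z-Xb\}$ misses the interior of $K$. Separation then gives $g\in N$ with $X^{\mathsf T}g=0$. This happens with conditional probability at least $1/2$.

Apply (19) to $\min_{g\in N}\max_{|\omega|=1}g\cdot X\omega$. It shows that $\max_Ng\cdot G\ge|G'|$ with conditional probability at least $1/4$. Both sides are $1$-Lipschitz functions of normal vectors, so Gaussian concentration gives $\max_Ng\cdot G\ge\sqrt d-O_P(1)$. Therefore,
$$\operatorname{dist}(z+t_1G,K)\ge t_1\max_{g\in N}g\cdot G\ge t_1\big(\sqrt d-O_P(1)\big).\tag{21}$$

*Step 2: a normal vector of $K$.* From now on, work on an event of probability at least $1/8-o(1)$ on which (20) holds. Let $v=z+t_1G$, let $p$ be the projection of $v$ on $K$, and put $g=(v-p)/|v-p|$.

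The convex function $t\mapsto\operatorname{dist}(z+tG,K)$ has derivative $g\cdot G$ at $t_1$. Hence (20) and (21) give
$$g\cdot G\ge(1-o_P(1))\sqrt d,\qquad|p-z|=o_P(\sqrt n).\tag{22}$$
Since $g$ is the gradient at $v$ of a convex permutation-invariant function, its coordinates are ordered like those of $v$.

*Step 3: $g$ is close to the Fisher score.* Gaussian integration by parts gives $\mathbb E[G_i\mid v_i]=t_1\zeta_i$, where $\zeta_i=\mathbb E[s_n(U_i)\mid v_i]$. For every bounded Lipschitz $\phi$,
$$\mathbb E(\zeta_1-s_n(U_1))^2\le\mathbb E(\phi(v_1)-s_n(U_1))^2\to\|\phi\circ q-s\|^2 .$$
The limit can be made arbitrarily small, so $\mathbb E(\zeta_1-s(U_1))^2\to0$.

Given $v$, the variables $e_i=G_i-t_1\zeta_i$ are independent and centered. Their largest conditional variance has mean at most $\mathbb E\max_iG_i^2\le C\ln n$. Order the indices according to $v$. Every monotone unit vector satisfies $|g_k|\le\min\{k,n+1-k\}^{-1/2}$. Split the indices into $O(\ln n)$ dyadic blocks from the two ends. Summation by parts and Doob's inequality on each block give, uniformly over all such vectors,
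$$|g\cdot e|=O_P(\ln^{3/2}n)=o_P(\sqrt d).$$

Thus (22) yields $g\cdot\zeta\ge(1-o_P(1))\sqrt{nI}/(1+\varepsilon)$, while $|\zeta|^2/n\to I$ in probability. Hence
$$\frac1n\sum_i\big(\sqrt{nI}\,g_i-s(U_i)\big)^2\le2I\varepsilon+o_P(1).\tag{23}$$

*Step 4: conclusion.* Let $Y$ be bounded and nonconstant. Let $\tilde v\in\mathbb R^n$ consist of the $n$ values of $\Pi_nq_Y$, ordered like the $U_i$. By (4), $\mathcal D(\tilde v)\le\mathcal D(Y)$, so $\lambda\tilde v/\mathcal D(Y)\in K$. Since $g$ is normal to $K$ at $p$,
$$\lambda\,g\cdot\tilde v\le\mathcal D(Y)\,g\cdot p .$$
In empirical mean square, $\tilde v_i-q_Y(U_i)$ and $p_i-q(U_i)$ tend to zero. By (23), the law of large numbers, and $\langle s,q\rangle=1$,
$$\lambda\big(\langle s,q_Y\rangle-C\sqrt\varepsilon-o_P(1)\big)\le\mathcal D(Y)\big(1+C\sqrt\varepsilon+o_P(1)\big).$$
For every bounded $J\in\mathcal J$, we also have $\lambda\ge D_J(p)=D_J(Z)+o_P(1)$.

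These relations hold together with positive probability, and $\langle s,q_Y\rangle=\int H\,dq_Y>0$. Let $n\to\infty$, then let $\varepsilon\to0$, and take the supremum over $J$. This gives $\mathcal D(Z)<\infty$ and (6), so Proposition 1 applies. ∎

### A.5 Proof of Theorem 3

*Step 1: the selected score.* Take $\theta=1/\nu$ and
$$\mathcal K=\{J\in\mathcal J:\ \|J\|_\nu\le M,\ \langle J,q\rangle\ge\mathcal D(Z)/2\}.$$
This is a compact convex subset of $M\mathcal S$ that does not contain $0$. Hence $\langle J,s\rangle=\int H\,dJ\ge c$ on $\mathcal K$. Moreover, $\mathcal D(Y)\ge\max_{\mathcal K}D_J(Y)$, and by regularity, equality holds if $\|q_Y-q\|_r$ is small.

Let $\hat J$ maximize over $\mathcal K$ the function
$$L_n(J)=D_J(z)-\frac{|\xi(J)|^2}{2\langle J,s\rangle}.$$
We claim that
$$\hat b=\tilde b+o_P(\tau),\qquad\tilde b=\xi(\hat J)/\langle\hat J,s\rangle.\tag{24}$$

Put $Q(b)=\max_{\mathcal K}\{D_J(z)-b\cdot\xi(J)+\langle J,s\rangle|b|^2/2\}$. By the minimax theorem, $\min Q=L_n(\hat J)$. Taking $J=\hat J$ gives $Q(b)\ge\min Q+c|b-\tilde b|^2$, so $\tilde b$ minimizes $Q$. By Lemma 3, $\mathcal D(z-Xb)\ge Q(b)+o_P(\tau^2)$ on balls of radius $O(\tau)$.

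For an upper bound, fix $m$ and put $b'=\xi(\Pi_m\hat J)/\langle\hat J,s\rangle$. This is a bounded linear combination of the vectors $\xi_{k/m}$. By Lemma 1(d), the empirical $\mathcal L^r$-norm of $Xb'$ tends to zero. Also, $\|q_z-q\|_r\to0$ in probability. Hence $\mathcal D(z-Xb')=Q(b')+o_P(\tau^2)$.

On the balls considered, $Q$ has Lipschitz constant $O_P(\tau)$, and $\mathbb E|b'-\tilde b|\le C\varepsilon_m\tau$. Fix $\eta>0$. For large $m$ and $n$, with probability as close to one as desired, $b'$ lies inside the sphere $|b-\tilde b|=\eta\tau$, and $\mathcal D(z-Xb)>\mathcal D(z-Xb')$ on that sphere. Convexity gives (24).

*Step 2: its limit.* If $\gamma<\infty$, then
$$\sqrt n\,\big(L_n(J)-\mathcal D(Z)\big)=\sqrt n\,\big(\langle J,q\rangle-\mathcal D(Z)\big)+\mathcal Y_n(J).$$
By Lemmas 1 and 2, $\mathcal Y_n$ converges weakly in $C(\mathcal K)$ to $\mathcal Y(J)=\mathcal G(J)-\gamma\|J\|^2/(2\langle J,s\rangle)$. The first term on the right is nonpositive, vanishes on $\mathcal J_f$, and tends to $-\infty$ uniformly outside every neighborhood of $\mathcal J_f$.

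A continuous Gaussian process on a compact metric space whose increments have positive variance almost surely has a unique maximizer [15, Lemma 2.6]. Thus $J_\gamma$ is unique. By the Skorokhod representation and compactness, $\hat J\to J_\gamma$ in distribution. For fixed $d$, the convergence is joint with that of $\sqrt n\,\xi$, and the limits are independent.

If $\gamma=\infty$, multiply by $\tau^{-2}$ instead of $\sqrt n$. The limit of $\mathcal Y_n$ is then $-\|J\|^2/(2\langle J,s\rangle)$. This function is strictly concave on $\mathcal J_f$, because no two distinct elements of $\mathcal J_f$ are proportional. Hence $\hat J\to J_\infty$ in probability.

Parts (a) and (b) now follow from (24) and Lemma 1.

*Step 3: efficiency.* Passing to subsequences, assume that $d$ is fixed or tends to infinity. By (24) and Lemma 1, $\tau^{-1}|\hat b-\xi(s)/I|$ converges in distribution to
$$\big\|J_\gamma/\langle J_\gamma,s\rangle-s/I\big\|$$
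multiplied by $|N|/\sqrt d$ or by $1$, respectively. Since $\langle J_\gamma,q\rangle=\mathcal D(Z)$, efficiency is equivalent to $J_\gamma=\mathcal D(Z)s$ almost surely.

By Proposition 1 and its proof, $\mathcal D(Z)s\in\mathcal J_f$ exactly when $f$ is a maximum-entropy PDF. This proves necessity, and also sufficiency when there is no kink.

If $\gamma<\infty$ and $\mathcal J_f$ contains another element $J$, then $\mathcal Y(J)-\mathcal Y(\mathcal D(Z)s)$ is a nondegenerate normal r.v. It is positive with positive probability, so efficiency fails.

If $f$ is normal, then $s$ is a multiple of $q-\mathbb E[Z]$, so $\langle J,s\rangle$ is constant on $\mathcal J_f$. The Cauchy–Schwarz inequality then gives $J_\infty=\mathcal D(Z)s$. ∎

### A.6 Proof of Proposition 2

Let $f_n\to f$. Pass to a subsequence on which $d=O(\sqrt n)$ and $d$ is either fixed or tends to infinity.

Here $\mathcal D=\max_{\mathcal K}D_J$ everywhere, with $\mathcal K=\{\Phi^{-1}+\mu\psi:|\mu|\le1\}$. Step 1 of Appendix A.5 therefore gives (24) without any additional moment condition. By Lemma 1, there is a constant $C$ such that, with probability tending to one,
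$$\Big|\frac{\partial}{\partial\mu}L_n(\Phi^{-1}+\mu\psi)-\langle\psi,q_z\rangle\Big|\le Cn^{-1/2},\qquad|\mu|\le1 .$$

By Lemma 2, $\sqrt n\langle\psi,q_z\rangle$ is a deterministic shift of an r.v. with a nondegenerate normal limit. Whatever the shift, the probability that $|\langle\psi,q_z\rangle|>Cn^{-1/2}$ stays bounded away from zero. Along a further subsequence, the same holds for one of the two signs, say for the event $\langle\psi,q_z\rangle>Cn^{-1/2}$.

It follows that $\langle\psi,q\rangle\ge0$, so $\mathcal D(Z)=D_{J_+}(Z)$. It also follows that $\hat J=J_+$ with probability bounded away from zero.

For $\varphi\ne0$, the limit distribution of $|\xi(\varphi)|/\tau$ has no atom at zero. Hence (24) and efficiency would imply that $J_+/\langle J_+,s\rangle=s/I$. Then $J_+=\mathcal D(Z)s$, and (6) holds. By Proposition 1, $f$ would be normal. This makes $J_+$ a multiple of $\Phi^{-1}$, contrary to the choice of $\psi$. ∎

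## References

1. Bean, D., Bickel, P.J., El Karoui, N., Yu, B.: Optimal M-estimation in high-dimensional regression. Proc. Natl. Acad. Sci. USA **110**, 14563–14568 (2013)
2. Belloni, A., Chernozhukov, V., Chetverikov, D., Fernández-Val, I.: Conditional quantile processes based on series or many regressors. J. Econometrics **213**, 4–29 (2019)
3. Boucheron, S., Bousquet, O., Lugosi, G.: Theory of classification: a survey of some recent advances. ESAIM Probab. Stat. **9**, 323–375 (2005)
4. Compton, S., Schramm, T.: Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402 (2026)
5. Daniels, H.E.: The statistical theory of the strength of bundles of threads. I. Proc. R. Soc. Lond. A **183**, 405–435 (1945)
6. El Karoui, N., Bean, D., Bickel, P.J., Lim, C., Yu, B.: On robust regression with high-dimensional predictors. Proc. Natl. Acad. Sci. USA **110**, 14557–14562 (2013)
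7. Feng, O.Y., Kao, Y.-C., Xu, M., Samworth, R.J.: Optimal convex M-estimation via score matching. arXiv:2403.16688 (2024)
8. Filipović, D., Svindland, G.: The canonical model space for law-invariant convex risk measures is $L^1$. Math. Finance **22**, 585–589 (2012)
9. Gill, R.D., Levit, B.Y.: Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli **1**, 59–79 (1995)
10. Gordon, Y.: On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. Lecture Notes in Math. **1317**, 84–106 (1988)
11. Grechuk, B., Molyboha, A., Zabarankin, M.: Maximum entropy principle with general deviation measures. Math. Oper. Res. **34**, 445–467 (2009)
12. Grechuk, B., Zabarankin, M.: Regression analysis: likelihood, error and entropy. Math. Program. **174**, 145–166 (2019)
13. Jaeckel, L.A.: Estimating regression coefficients by minimizing the dispersion of the residuals. Ann. Math. Statist. **43**, 1449–1458 (1972)
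14. Jurečková, J.: Asymptotic linearity of a rank statistic in regression parameter. Ann. Math. Statist. **40**, 1889–1900 (1969)
15. Kim, J., Pollard, D.: Cube root asymptotics. Ann. Statist. **18**, 191–219 (1990)
16. Rockafellar, R.T., Uryasev, S., Zabarankin, M.: Risk tuning with generalized linear regression. Math. Oper. Res. **33**, 712–729 (2008)
17. Shapiro, A.: Asymptotics of minimax stochastic programs. Statist. Probab. Lett. **78**, 150–157 (2008)
18. Thrampoulidis, C., Abbasi, E., Hassibi, B.: Precise error analysis of regularized M-estimators in high dimensions. IEEE Trans. Inform. Theory **64**, 5592–5628 (2018)
19. Thrampoulidis, C., Oymak, S., Hassibi, B.: Regularized linear regression: a precise analysis of the estimation error. In: Proc. 28th Conference on Learning Theory, pp. 1683–1709 (2015)
20. Tu, J., Wu, S., Zhang, Y., Zhou, W.-X.: Generalized rank regression. arXiv:2605.23318 (2026)
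21. van der Vaart, A.W.: Asymptotic Statistics. Cambridge University Press (1998)
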